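# Belief Propagation Thresholds in Compressed Sensing with Heavy-Tailed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) for compressed sensing when the matrix is drawn with i.i.d. symmetric entries of power-law tail index $\alpha\in(0,2)$ and its rows are then normalized. The large system limit is taken before the number of iterations grows. For i.i.d. signals with sparsity rate $p\to0$ and any fixed amplitude law of finite variance, we determine the low noise BP threshold and the error of BP below it. The threshold is $(\kappa_\alpha+o(1))\,p\ln(1/p)$, where $\kappa_\alpha$ is explicit and strictly increasing in $\alpha$. For amplitudes of constant modulus, $\kappa_\alpha=\alpha$, so the factor 2 in the Gaussian-matrix threshold $2k\ln(N/k)$ is replaced by the tail index. The optimal decoder needs only a rate above $p$, so for small $p$ there remains a region where BP is suboptimal. For sparse Gaussian signals we also bound the threshold at every $p$.

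## I. Introduction

### A. Motivation

In compressed sensing, a signal of length $N$ with about $k=pN$ nonzero entries is estimated from $M=RN$ noisy linear measurements. Zhu and Baron [1] used Tanaka's equation to divide measurement rates and noise levels into performance regions. At low noise, the optimal decoder succeeds for $R>p$ [2], whereas belief propagation (BP) needs $R>R_{bp}$. The interval between these thresholds is the low noise end of their Region 3.

The model in [1] asks only for i.i.d. entries and unit norm rows. Tanaka's equation has since been proved for Gaussian entries [3], [4], and message passing obeys universality results for light-tailed entries [5]. For Gaussian matrices and very sparse binary signals, the low noise threshold is $2k\ln(N/k)$ measurements [6]; see [7] for other amplitudes at sublinear sparsity. Spatial coupling lowers the threshold by giving up identically distributed entries [8], [9].

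None of these results covers entries of infinite variance, although such entries fit the model once the rows are normalized. *What is the curve $R_{bp}(p)$ of [1, Fig. 4] for these matrices?*

Heavy-tailed matrices have been used for sketching [10] and sparse recovery [11]. The closest work is by Li and Zhang [12], who take a tail index near zero. They show that about $k\ln N$ measurements detect the zero entries, and that an idealized algorithm in the limit $\alpha\to0$ needs about $5k$. We know of no earlier sharp BP threshold at a fixed $\alpha<2$.

### B. Contribution

Let $U$ be the amplitude of a nonzero signal entry, with $EU^2<\infty$, and put
$$
\psi(\tau)=\frac{\alpha\,E\big[|U|^\alpha;\,|U|\le\tau\big]}{\tau^\alpha},\qquad \kappa_\alpha=\sup_{\tau>0}\psi(\tau).\tag{1}
$$
For fixed $\alpha\in(0,2)$, $R=\rho\,p\ln(1/p)$, and small $p$, we find two regions.

- **High measurement region, $\rho>\kappa_\alpha$.** BP is robust: its error is at most a constant times the noise variance.
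- **Medium measurement region, $\rho<\kappa_\alpha$.** As the noise vanishes, the optimal error tends to zero. The error of BP stops at a positive level, which we determine to leading order in $p$.

For binary signals the threshold is $\alpha k\ln(N/k)$. *A Cauchy matrix therefore needs asymptotically half as many measurements as a Gaussian matrix.*

The main difficulty is the converse. With heavy tails, BP does not reduce to a recursion for means and variances, and it might exploit the fine structure of individual rows. We exclude this with a conservation law: on the limiting tree, the extrinsic information carried by a row is exactly $1/\alpha$ nats. The same law gives a counterpart of Tanaka's equation, and with it a bound on $R_{bp}$ for sparse Gaussian signals at every $p$.

### C. Organization

Section II defines the model and BP and proves three lemmas. Section III treats the optimal decoder. Section IV contains the main theorem and the bound for fixed $p$. Section V lists what remains open.

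## II. Background

### A. Model and decoder

The signal has i.i.d. entries $x_i=S_iU_i$. Here $S_i$ is Bernoulli($p$) with $0<p<1$, and $U_i$ is an independent copy of $U$, where $U\ne0$ almost surely and $EU^2<\infty$.

The entries $A_{ai}$ are i.i.d., symmetric and nonzero, and $u^\alpha P(|A_{ai}|>u)$ tends to a positive constant, which we scale to 1. Symmetric stable laws and Student laws with $\alpha<2$ degrees of freedom are examples. We observe
$$
y=\sqrt\gamma\,\Phi x+z,\qquad \Phi_{ai}=A_{ai}/\|A_a\|,
$$
where $z$ is standard Gaussian and $M/N\to R$. Write $\sigma=\gamma^{-1/2}$ and $\ell=\ln(1/p)$. Information is measured in nats.

Put $w=N^{-1/\alpha}A$. The rescaled measurements $Y_a=\sigma\|w_a\|y_a$ can be represented as
$$
Y_a=\sum_i w_{ai}(x_i+\sigma z_{ai}),
$$
with i.i.d. standard Gaussian $z_{ai}$. The entries in a row of $w$ converge to a Poisson process of intensity
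$$
\nu(d\phi)=\tfrac\alpha2|\phi|^{-1-\alpha}\,d\phi,
$$
and those in a column converge to one of intensity $R\nu$.

If the points $\phi_j$ of a Poisson($c\nu$) process carry i.i.d. marks $V_j$, the nonzero products $\phi_jV_j$ form a Poisson($cE|V|^\alpha\nu$) process. Hence
$$
\sum_j\phi_jV_j\overset d=(cE|V|^\alpha)^{1/\alpha}Z,\tag{2}
$$
where $Z$ is symmetric stable with Lévy measure $\nu$. These series have independent symmetric signs and square-summable terms. They converge almost surely, to the same sum in any order chosen independently of the signs.

We also use Mecke's formula [13]. It says that the expected sum of $F(\text{point},\text{other points})$ over a Poisson process equals the integral of $EF(\text{point},\text{whole process})$ against the intensity.

Given a noise $W$ with side information $\mu$, let $C(r)$ be the channel
$$
u\longmapsto\big(\phi_a,\ \mu_a,\ \phi_a(u+\sigma z_a)+W_a\big)_a,
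$$
where $(\phi_a)$ is Poisson($r\nu$) and the $(W_a,\mu_a)$ are i.i.d. copies of $(W,\mu)$.

Define observations $m_t$ of a signal entry $x$ recursively, with $m_0$ empty. Attach independent copies of $(x,m_t,z)$ to a Poisson($\nu$) process and set
$$
W=\sum_j\phi_j(x_j+\sigma z_j),\qquad \mu_t=(\phi_j,m_{t,j})_j.\tag{3}
$$
Then $m_{t+1}$ is the output of $C(R)$ with input $x$ and noise $(W,\mu_t)$. All these objects live on one Poisson weighted tree, as in the spectral theory of heavy-tailed matrices [14]. On this tree $m_t$ is a function of $m_{t+1}$.

At finite $N$, call an entry *strong* if $|w_{ai}|\ge1/K$. By BP we mean $t$ sum-product iterations on the sparse graph of strong entries, started from the prior, as for sparse matrices in [15]. The other terms of each $Y_a$ are modeled as independent noise with their limiting law, namely the part of (3) with $|\phi_j|<1/K$. The output is the posterior mean, clipped to $[-K,K]$. Its mean square error satisfies
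$$
\lim_{K\to\infty}\lim_{N\to\infty}\mathrm{MSE}=D_t:=\mathrm{mmse}(x\mid m_t).
$$

To see this, note that the strong graph is a sparse bipartite Erdős–Rényi graph, so its neighborhoods converge to those of the truncated tree. Given this graph and $x$, the weak sums in different rows are independent. Their characteristic functions converge to the stated limit by the law of large numbers. The output is a bounded continuous function of the neighborhood, so its error converges. Finally, the truncated observations increase to $m_t$ as $K\to\infty$, and martingale convergence applies.

The error $D_t$ is nonincreasing in $t$, $R$ and $\gamma$. Define
$$
D_{bp}(R,\gamma)=\lim_{t\to\infty}D_t,\qquad D_{bp}(R)=\lim_{\gamma\to\infty}D_{bp}(R,\gamma),
$$
and $R_{bp}=\inf\{R:D_{bp}(R)=0\}$.

### B. The information in one row

The first lemma resembles the area theorems of iterative coding [16]. Its proof combines scale invariance with standard inequalities for independent sums [17].

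**Lemma 1.** *Let $(V,m)$ be a random pair with $EV^2<\infty$, where $V$ is not almost surely a function of $m$. Attach i.i.d. copies to a Poisson($c\nu$) process, and put $W=\sum_j\phi_jV_j$ and $\mu=(\phi_j,m_j)_j$. Then $h(W|\mu)$ is finite, and for an independent copy $(V,m)$,*
$$
c\int I(V;\phi V+W\mid m,\mu)\,\nu(d\phi)=\frac1\alpha.
$$

*Proof.* By (2), $h(W|\mu)\le h(W)<\infty$. The difference of two copies of $W$ drawn independently given $\mu$ is a nondegenerate stable variable, so its characteristic function is integrable. By Plancherel's theorem, $W$ has a conditional density $f_\mu$ with $E\int f_\mu^2<\infty$. Jensen's inequality gives $h(W|\mu)\ge-\ln E\int f_\mu^2>-\infty$.

Multiplying $c$ by $\lambda$ multiplies all weights by $\lambda^{1/\alpha}$, so it adds $\alpha^{-1}\ln\lambda$ to $h(W|\mu)$. Let $J$ be the left side of the claimed identity.

Select each point independently with probability $\epsilon$. Given $\mu$, the $V_j$ are independent. The information in $W$ about all the selected $V_j$ is therefore at least the sum of the individual informations. By Mecke's formula,
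$$
-\alpha^{-1}\ln(1-\epsilon)\ge\epsilon J.
$$

Next add an independent process of intensity $\epsilon c\nu$, with terms $X_j$, and condition on all side information. Independence gives
$$
I\Big(\sum_{j\le n}X_j;\ W+\sum_{j\le n}X_j\Big)\le\sum_{j\le n}I(X_j;W+X_j).
$$
Mutual information is lower semicontinuous, so we may let $n\to\infty$. Averaging gives $\alpha^{-1}\ln(1+\epsilon)\le\epsilon J$. Let $\epsilon\to0$ in both bounds. ∎

The second lemma is a form of the de Bruijn identity for stable laws; compare [18].

**Lemma 2.** $\displaystyle\int \mathrm{KL}(Z+\phi\,\|\,Z)\,\nu(d\phi)=1/\alpha$.

*Proof.* The density $f$ of $Z$ is smooth and positive. At infinity, $f(v)\asymp|v|^{-1-\alpha}$ and $f^{(j)}(v)=O(|v|^{-1-\alpha-j})$. Thus $g=-\ln f$ grows logarithmically, and $vg'(v)$ and $g''(v)$ are bounded.

By symmetry, the integrand is $\frac12E[g(Z+\phi)+g(Z-\phi)-2g(Z)]$. The integral is therefore $E\mathcal Lg(Z)$, where $\mathcal L$ generates the Lévy process with Lévy measure $\nu$. By Dynkin's formula, it equals
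$$
\frac{d}{dc}Eg(c^{1/\alpha}Z)\Big|_{c=1}=-\frac1\alpha\int vf'(v)\,dv=\frac1\alpha.\qquad∎
$$

### C. Estimation in the scalar channel

The channels $C(r)$ have three elementary properties.

1. Independent uses of $C(r)$ and $C(r')$ merge into $C(r+r')$.
2. A known shift of the input can be subtracted from the output.
3. For $\lambda\ge1$, the output of $C(\lambda^\alpha r)$ at input $u$ can be simulated from that of $C(r)$ at input $\lambda u$. To do so, multiply the weights by $\lambda$ and add Gaussian noise. When $\sigma=0$, the two channels are equivalent.

Write $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Let $B(d)$ be the value of $d_H^2$ between the laws of one row at inputs $0$ and $d$, averaged over $\mu$ and integrated against $\nu$. The outputs of $C(r)$ at two inputs a distance $d$ apart have Hellinger affinity $e^{-rB(d)}$. Their total variation distance is thus at most $\sqrt{2rB(d)}$. Property 3 and the triangle inequality give
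$$
B(\lambda d)\ge\lambda^\alpha B(d)\quad(\lambda\ge1),\qquad B(nd)\le n^2B(d)\quad(n\in\mathbb N).\tag{4}
$$

**Lemma 3.** *Suppose that $B$ is finite and $rB(\Delta)\ge1$. There is a randomized estimator $\tilde u$ based on $C(r)$ such that, for all $u$ and $d>0$,*
$$
P_u(|\tilde u-u|>d)\le C_\alpha e^{-c_\alpha(d/\Delta)^\alpha}.
$$

*Proof.* We use the testing method of Le Cam and Birgé [19]. Divide the line into cells of length $\Delta$, and consider two cells $n$ steps apart, where $n^\alpha\ge300$. By (4), $b=rB(n\Delta)\ge n^\alpha rB(\Delta)$.

Split the output into $\lfloor b/3\rfloor\ge b/6$ i.i.d. pieces. On each piece, the likelihood ratio test between the left endpoints of the cells errs with probability at most $e^{-3}$. Moving the input within its cell changes this probability by at most $\sqrt{12n^{-\alpha}}\le0.2$. Each piece thus errs with probability at most $1/4$, and the majority vote errs with probability at most $e^{-n^\alpha/48}$.

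Give each cell a score: the supremum of its distances, in steps, to the cells that beat it, or zero if none does. Output the left endpoint of a cell of minimal score. If this cell was tested against the true cell, their distance is at most the score of the true cell. That score is at least $n$ with probability at most $2\sum_{j\ge n}e^{-j^\alpha/48}$, which gives the bound. ∎

## III. Optimal Reconstruction in the Low Noise Case

We first check that rates above $p$ still suffice for the optimal decoder. The counting argument is in the spirit of [2].

**Proposition 1.** *For $R>p$, the minimum mean square error per entry satisfies $\lim_{\gamma\to\infty}\limsup_{N\to\infty}\mathrm{MMSE}=0$.*

*Proof.* Take a small $\delta>0$ with $(1-2\delta)R>p+\delta$, and let $\sigma\le1$. Let $\mathcal U$ consist of the vectors in $(\sigma\mathbb Z)^N$ with at most $(p+\delta)N$ nonzero entries and squared norm at most $N\,EU^2$. A volume bound gives $|\mathcal U|\le(C\sigma^{-p-\delta})^N$. With high probability, $\|x\|^2\le N\,EU^2$, and rounding $x$ toward zero gives a vector $[x]\in\mathcal U$.

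Say that $u$ *fits* if $|Y_a-w_a\cdot u|\le K\sigma$ for all but $\delta M$ rows. For $u=x$ and $u=[x]$, this residual has second moment at most $2\sigma^2\|w_a\|^2$ over the signs and the noise. The norms $\|w_a\|$ are tight, so both vectors fit with high probability for some $K$ independent of $\sigma$. Every fitting $u$ then satisfies $|w_a\cdot(x-u)|\le2K\sigma$ in at least $(1-2\delta)M$ rows.

Call $u\in\mathcal U$ *bad* if $|x_i-u_i|\ge\delta$ for at least $2\delta N$ indices. By the norm bounds, at least $\delta N$ of these differences are also bounded above by a constant. Near zero, the characteristic function of $A_{ai}$ has modulus at most $e^{-c|\omega|^\alpha}$. We apply Esseen's inequality [20],
$$
P(|X|\le s)\le Cs\int_{|\omega|\le1/s}|Ee^{i\omega X}|\,d\omega.
$$
It gives $P(|w_a\cdot(x-u)|\le2K\sigma\mid x)\le C_\delta\sigma$ for large $N$. A bad vector therefore fits with probability at most
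$$
o(1)+(C\sigma^{-p-\delta})^N\,2^M(C_\delta\sigma)^{(1-2\delta)M},
$$
which tends to zero when $\sigma$ is small.

Output a fitting vector of $\mathcal U$, or zero if there is none, and clip its entries at $\delta^{-1/4}$. The limiting error is at most $2E[x_i^2;|x_i|>\delta^{-1/4}]+O(\sqrt\delta)$. Let $\delta\to0$. ∎

## IV. Performance of Belief Propagation

The function $\psi$ in (1) is upper semicontinuous and vanishes at $0$ and $\infty$. Define
$$
\tau(\rho)=\max\{\tau>0:\psi(\tau)\ge\rho\},\qquad \mathcal D(\rho)=E\big[U^2;\,|U|\le\tau(\rho)\big],
$$
with $\tau(\rho)=0$ if the set is empty. The function $\mathcal D$ is nonincreasing. It is positive for $\rho<\kappa_\alpha$ and zero for $\rho>\kappa_\alpha$.

**Theorem 1.** *Fix $\alpha\in(0,2)$, the law of $U$, and $\rho>0$. Let $R=\rho\,p\ln(1/p)$ and $p\to0$. Then*
$$
\mathcal D(\rho+)\le\liminf\frac{D_{bp}(R)}p\le\limsup\frac{D_{bp}(R)}p\le\mathcal D(\rho-).\tag{5}
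$$
*If $\rho>\kappa_\alpha$ and $p$ is small enough, then $D_{bp}(R,\gamma)\le p^{-10/\alpha}/\gamma$ for all $\gamma>0$. Consequently,*
$$
R_{bp}=(\kappa_\alpha+o(1))\,p\ln(1/p).
$$

If $|U|$ is constant, then $\kappa_\alpha=\alpha$. For the Gaussian amplitudes of [1] and a Cauchy matrix,
$$
\kappa_1=\sqrt{2/\pi}\,\sup_\tau\frac{1-e^{-\tau^2/2}}\tau\approx0.36.
$$

The constant $\kappa_\alpha$ is strictly increasing in $\alpha$ for every $U$. Indeed, $s\mapsto\psi(e^s)$ is the density of $\ln|U|+E_\alpha$, where $E_\alpha$ is an independent exponential variable of rate $\alpha$. For $\alpha<\alpha'$ we have $E_\alpha\overset d=E_{\alpha'}+\xi E_\alpha$, with independent variables on the right and $\xi$ Bernoulli($1-\alpha/\alpha'$). Adding $E_\alpha$ reduces a density bound $\kappa$ to $\kappa(1-e^{-\alpha/\kappa})$, so $\kappa_\alpha<\kappa_{\alpha'}$.

### A. The lower bound on the error

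Lemmas 1 and 2 have the same right side. When all undecided entries are unlikely to be nonzero, treating the interference as stable noise therefore already accounts for almost all the information in a row. The next lemma turns this into a bound on the likelihood ratio.

**Lemma 4.** *Fix $\theta\in(0,1)$ and $\delta>0$. There is $\epsilon\in(0,1/2)$ such that the following holds for small $p$, with $q=p^\epsilon$.*

*Let $\mu=(\phi_j)$ be Poisson($\nu/q$), and let $Z=\sum_j\phi_jS_j$ with i.i.d. Bernoulli($q$) variables $S_j$. Consider $C(r)$ with noise $(Z,\mu)$, $\sigma=0$, and $r\le\theta\alpha\ell$. The likelihood ratio $L^*$ of input 1 against input 0 satisfies*
$$
P_1(L^*>q^2/p)\le\delta/2.
$$

*Proof.* Let $L$ be the likelihood ratio of one row. For a Bernoulli($\xi$) input, the information in that row is $\xi E_0j_\xi(L)$, where
$$
j_\xi(L)=L\ln L-\xi^{-1}(1-\xi+\xi L)\ln(1-\xi+\xi L).
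$$
As usual, a singular part contributes $P_1(L=\infty)\lim_{L\to\infty}j_\xi(L)/L$ to $E_0j_\xi(L)$. We have
$$
j_\xi(1)=j_\xi'(1)=0,\qquad j_\xi''(L)=\frac{1-\xi}{L(1-\xi+\xi L)}.\tag{6}
$$
Hence $j_\xi$ increases to $L\ln L-L+1$ as $\xi\downarrow0$.

Put $J(\xi)=\int E_0j_\xi(L)\,d\nu$. Lemma 1 gives $J(q)=1/\alpha$. Discarding $\mu$ can only decrease $J(\xi)$, and it leaves the stable noise of Lemma 2, whose law does not depend on $q$. Monotone convergence therefore gives
$$
J(q)-J(q^{1/4})=o(1).\tag{7}
$$

*No single row is very informative.* Let $T=q^{-1/2}$. By (6), the function $j_q-j_{q^{1/4}}$ is nonnegative and convex, and it vanishes at 1. Direct substitution gives
$$
j_q(T)\ge T\ln T-2T,\qquad j_{q^{1/4}}(T)\le\tfrac14T\ln(1/q).
$$
By convexity, the difference is at least $(\epsilon\ell/4-2)L$ for $L\ge T$. It follows from (7) that $\int P_1(L>T)\,d\nu=o(1/\ell)$. Since $r=O(\ell)$, the event $\mathcal E$ that all rows have $L\le T$ satisfies $P_1(\mathcal E)\to1$.

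*The remaining rows do not add up to enough.* Choose $\zeta>0$ with $\theta e^\zeta<1$. Put $s=\zeta/\ln T=2\zeta/(\epsilon\ell)$ and
$$
g(L)=L^{1+s}-1-(1+s)(L-1).
$$
Comparing second derivatives with (6) shows that $0\le g\le(1+o(1))\,se^\zeta j_q$ on $[0,T]$. Because $E_0L\le1$, each row satisfies
$$
E_1[L^s;L\le T]\le1+E_0[g(L);L\le T].
$$
The ratio $L^*$ is the limit of the partial products of the row ratios. Fatou's lemma and the Poisson product formula give
$$
E_1[(L^*)^s;\mathcal E]\le\exp\big((1+o(1))\,se^\zeta rJ(q)\big)\le\exp\big((1+o(1))\,s\ell\,\theta e^\zeta\big).
$$
Since $\ln(q^2/p)=(1-2\epsilon)\ell$, Markov's inequality yields
$$
P_1(L^*>q^2/p)\le\exp\Big(-\frac{2\zeta}{\epsilon}\big(1-2\epsilon-\theta e^\zeta\big)\Big)+o(1).
$$
Choose $\epsilon$ so that the first term is below $\delta/4$. ∎

*Proof of the lower bound in (5).* Take $\rho'>\rho$ with $\tau=\tau(\rho')>0$; if there is none, the bound is trivial. Take $\delta$ small enough that $\theta=\rho/((1-\delta)\rho')<1$, and let $q$ be as in Lemma 4.

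Put $\pi_t=P(S=1\mid m_t,U)$. We claim that for small $p$ and all $t$ and $\gamma$,
$$
P(\pi_t>q\mid S=1,U=u)\le\delta\qquad(|u|\le\tau).\tag{8}
$$
This holds at $t=0$, because $\pi_0=p\le q$. Assume it at $t$.

We give extra information to the observer of $m_{t+1}$. Reveal all Gaussian noises in the rows adjacent to the root, and all amplitudes $U_j$ in those rows. Reveal also every $S_j$ in (3), except for certain *open* entries.

An entry can be open only if $|U_j|\le\tau$ and its own posterior $\pi=\pi_{t,j}$ is at most $q$. Such an entry is declared open with probability
$$
b(U_j)\ \text{ if }S_j=1,\qquad b(U_j)\frac{\pi(1-q)}{q(1-\pi)}\ \text{ if }S_j=0.
$$
Here $b(u)=(1-\delta)/P(\pi_t\le q\mid S=1,U=u)$, which is at most 1 by (8).

Given all this side information, the open $S_j$ are i.i.d. Bernoulli($q$). An entry of amplitude $u$ with $|u|\le\tau$ is open with probability $(1-\delta)p/q$. The weights $\phi_jU_j$ of the open entries thus form a Poisson($v\nu/q$) process, where
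$$
v=(1-\delta)\,p\,E[|U|^\alpha;|U|\le\tau].
$$

Subtract the known terms from each row and divide by $v^{1/\alpha}$. For a root of amplitude $u$ with $|u|\le\tau$, this leaves exactly the experiment of Lemma 4, with
$$
r=\frac{R|u|^\alpha}{v}\le\frac{\rho\,\alpha\ell}{(1-\delta)\psi(\tau)}\le\theta\alpha\ell.
$$
On the event $\{\pi_{t+1}>q\}$, the likelihood ratio of $m_{t+1}$ exceeds $q/p$. This event thus has probability at most $p/q$ when $S=0$. When $S=1$, its probability is at most
$$
P_1(L^*>q^2/p)+\frac{q^2}p\cdot\frac pq\le\frac\delta2+q\le\delta.
$$
This proves (8). Consequently,
$$
D_t\ge E[U^2\pi_t(1-\pi_t)]=E[U^2S(1-\pi_t)]\ge p(1-q)(1-\delta)\,\mathcal D(\rho').
$$
Let $p\to0$, then $\delta\to0$, and then $\rho'\downarrow\rho$. ∎

### B. The upper bound on the error

Let $Q(r,\sigma)$ denote the channel $C(r)$ with noise $Z$ and no side information. We construct a denoiser for $Q$ and iterate it on the tree. Only scalar messages are needed.

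**Lemma 5.** *Fix $\beta>1$, and let $r=\beta\alpha\ell$ and $\sigma\le p^{5/\alpha}$. There is an estimator $\hat u$ based on $Q(r,\sigma)$ such that, for $n\in\{\alpha,2\}$ and $p\to0$,*
$$
E_0|\hat u|^n=o(p),\qquad E_u|\hat u-u|^n\le|u|^n\mathbf 1\{|u|\le1\}+o(1),
$$
*uniformly in $u$ and $\sigma$.*

*Proof.* For $\sigma=0$ we have $B(d)=B_0|d|^\alpha$ with $B_0>0$, and $B_0$ is finite by Lemma 2. By convexity of $d_H^2$, the outputs of $Q(r,\sigma)$ and $Q(r,0)$ at any input differ in total variation by at most
$$
\sqrt{2rB_0\sigma^\alpha}\le p^2
$$
for small $p$. Take $\Delta=(2/(rB_0))^{1/\alpha}$. The affinity at distance $\Delta$ is $e^{-2}$ for $Q(r,0)$, and hence at most $e^{-1}$ for $Q(r,\sigma)$. Lemma 3 supplies $\tilde u$ with
$$
P_u(|\tilde u-u|>d)\le Ce^{-c\ell d^\alpha}.\tag{9}
$$
Thus $E_u|\tilde u-u|^n=o(1)$, and $E_0[|\tilde u|^n;|\tilde u|>K]=o(p)$ for a suitable constant $K\ge1$.

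Place a grid of spacing $\ell^{-2/\alpha}$ in $\{1\le|u'|\le2K\}$. Declare a *detection* if the log likelihood ratio of some grid point against 0, computed for $\sigma=0$, exceeds $(1+\beta)\ell/2$. At input 0, a detection has probability at most
$$
O(\ell^{2/\alpha})\,p^{(1+\beta)/2}+p^2=o(p).
$$

Suppose that $\sigma=0$ and the input is a grid point $u'$. By Properties 1 and 3, its log likelihood ratio is distributed as one fixed Lévy process at time $r|u'|^\alpha\ge\beta\alpha\ell$. By Lemma 2, this process has mean $1/\alpha$ per unit time. The law of large numbers gives a detection with probability $1-o(1)$, uniformly over the grid. Passing to any input with $1\le|u|\le2K$, and to the given $\sigma$, changes this probability by $O(\ell^{-1/2})$.

Set $\hat u=\tilde u$ if there is a detection or if $|\tilde u|>K$. Otherwise set $\hat u=0$. The bound at input 0 follows. At input $u$,
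$$
E_u|\hat u-u|^n\le o(1)+|u|^nP_u(\text{no detection},\ |\tilde u|\le K).
$$
The last term is uniformly $o(1)$ for $1<|u|\le2K$ by the detection bound, and for $|u|>2K$ by (9). ∎

*Proof of the upper bounds in Theorem 1.* Fix $0<\rho'<\rho$ and $\beta>1$ with $\beta^2\rho'<\rho$. Call a level $\tau$ *available* at step $t$ if $Q(\beta\alpha\ell\tau^{-\alpha},\sigma)$ can be simulated from $m_t$. Discarding rows shows that every larger level is then also available.

Let $\hat x$ be an estimator based on $m_t$, and subtract $\sum_j\phi_j\hat x_j$ from each row of $m_{t+1}$. By (2), the remaining interference is distributed exactly as $v^{1/\alpha}Z$, where
$$
v=E|x-\hat x+\sigma z|^\alpha\le E|x-\hat x|^\alpha+\sigma^\alpha.
$$
The inequality follows from Jensen's inequality and $\alpha\le2$. We obtain $Q(R/v,\sigma)$, so the level $\tau_+$ defined by
$$
\tau_+^\alpha=\frac{\beta\alpha}{\rho p}\big(E|x-\hat x|^\alpha+\sigma^\alpha\big)\tag{10}
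$$
is available at step $t+1$. Taking $\hat x=0$ makes some finite level available at step 1.

Suppose that a level $\tau\ge\sigma p^{-5/\alpha}$ is available. Apply Lemma 5 to $x/\tau$. For $n\in\{\alpha,2\}$, this gives
$$
E|x-\hat x|^n\le p\,E[|U|^n;|U|\le\tau]+o(p)\,\tau^n,\tag{11}
$$
uniformly in $\tau$ and $\sigma$. By (10),
$$
(\tau_+/\tau)^\alpha\le\frac\beta\rho\big(\psi(\tau)+o(1)\big).
$$
For small $p$, this is at most $\beta^2\rho'/\rho<1$ whenever $\tau>\tau(\rho')$. The level
$$
\tau_*=\max\{\tau(\rho'),\ \sigma p^{-5/\alpha}\}
$$
is therefore available after finitely many steps. Since $D_t$ is the least error attainable from $m_t$, (11) with $n=2$ and $\tau=\tau_*$ bounds $D_{bp}(R,\gamma)$.

Letting $\sigma\to0$ gives $D_{bp}(R)\le p(\mathcal D(\rho')+o(1))$, and $\rho'\uparrow\rho$ completes (5). If $\rho>\kappa_\alpha$, choose $\rho'>\kappa_\alpha$. Then $\tau_*=\sigma p^{-5/\alpha}$, and
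$$
D_{bp}(R,\gamma)\le2p\tau_*^2\le p^{-10/\alpha}/\gamma.\qquad∎
$$

### C. Sparse Gaussian signals at a fixed sparsity rate

Let $H(p)$ be the binary entropy, and let $R_\alpha>p$ solve
$$
R_\alpha-p-p\ln(R_\alpha/p)=\alpha H(p).\tag{12}
$$

**Theorem 2.** *Let $U$ be standard Gaussian, $p\in(0,1)$, and $\alpha\in(0,2)$. Then $p\le R_{bp}\le R_\alpha$. For $R>R_\alpha$ and all $\gamma>0$,*
$$
D_{bp}(R,\gamma)\le\frac{C_\alpha}\gamma\max\{1,(R-R_\alpha)^{-2/\alpha}\}.
$$

Note that $R_\alpha\to p$ as $\alpha\to0$. For $p=0.1$, the Gaussian-matrix threshold reported in [1] is about $0.21$, while (12) gives $R_\alpha<0.13$ at $\alpha=0.01$.

*Proof.* Even with the support known, $M$ linear measurements of a Gaussian vector leave an error of at least $p-R$ per entry. Thus $R_{bp}\ge p$. The upper bound takes three steps.

*1) A counterpart of Tanaka's equation.* Let $Y=\phi(x+\sigma z)+W$ be a fresh row with noise $(W,\mu_t)$, and define
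$$
\eta_t=\alpha\int I(z;Y\mid x,\mu_t)\,d\nu,\qquad \Psi_t=\alpha\int I(x;Y\mid m_{t+1},\mu_t)\,d\nu.
$$
Lemma 1 with $V=x+\sigma z$, together with the chain rule, gives
$$
1=\eta_t+\Psi_t+\alpha\int I(m_{t+1};Y\mid m_t,\mu_t)\,d\nu.
$$
Given $\mu_t$, the observations $m_{t+1,j}$ are independent. By Mecke's formula, the last integral is at most
$$
I(\mu_{t+1};W\mid\mu_t)=h(W|\mu_t)-h(W|\mu_{t+1}).
$$
These entropies decrease, and they are bounded below by $h(W\mid(\phi_j,x_j)_j)>-\infty$. Hence
$$
\eta_t+\Psi_t\to1.\tag{13}
$$
This plays the role of Tanaka's equation $\eta+\eta\gamma\,\mathrm{MMSE}=1$.

*2) A bound on $\Psi_t$.* Obtain $C(r)$ from $m_{t+1}=C(R)$ by deleting rows at random. The rows are independent given $x$, so each deleted row contributes at least its information conditional on all the other rows. Mecke's formula gives
$$
\frac{(R-r)\Psi_t}\alpha\le I(x;C(R)\mid C(r))\le H(p)+p\,[F(R)-F(r)].
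$$
Here $F(r)$ is the mutual information of $C(r)$ with a standard Gaussian input. It is finite, because $F(r)\le r\sigma^{-\alpha}\eta_t/\alpha$.

Put $\lambda=(R/r)^{1/\alpha}$. By Property 3, $F(R)$ is at most the information of $C(r)$ with input $G+\sqrt{\lambda^2-1}\,G'$, where $G$ and $G'$ are independent standard Gaussians. The information about $G'$ is at most $\ln\lambda$, by data processing. Given $G'$, the information about $G$ is $F(r)$, by Property 2. Thus $F(R)-F(r)\le\ln\lambda$.

Choosing $r=Rp/R_\alpha$ and using (12) gives $\Psi_t\le R_\alpha/R$. By (13),
$$
\liminf_t\eta_t\ge1-R_\alpha/R.\tag{14}
$$

*3) From $\eta_t$ to the error.* Let $P_g$ be the law of one row at input $\sigma g$, and let $\bar P=EP_G$. The chain rule and scaling give
$$
\int E\,\mathrm{KL}(P_G\|\bar P)\,d\nu=(2^{\alpha/2}-1)\,\eta_t/\alpha\ge\eta_t/3.
$$
Comparing Gaussian densities shows that $dP_g/d\bar P\le\sqrt2\,e^{g^2/2}$. The elementary inequality $v\ln v-v+1\le(2+\ln^+v)(\sqrt v-1)^2$ then gives
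$$
\mathrm{KL}(P_g\|\bar P)\le(5+g^2)\,d_H^2(P_g,\bar P).
$$
By convexity and (4),
$$
\eta_t/3\le E\big[(5+G^2)B(\sigma|G-G'|)\big]\le B(\sigma)\,E\big[(5+G^2)(1+|G-G'|)^2\big].
$$
So $B(\sigma)\ge c\eta_t$ for an absolute constant $c>0$.

The noise $W$ contains a Gaussian term of variance $\sigma^2\Theta^2$, where $\Theta^2=\sum_j\phi_j^2$. Hence $B(d)\le C_\alpha|d/\sigma|^\alpha E\Theta^{-\alpha}$. This is finite, because $\Theta^{-\alpha}\le\min_j|\phi_j|^{-\alpha}$, which is exponentially distributed.

By (4), Lemma 3 applies with $\Delta=\sigma\max\{1,(c\eta_tR)^{-1/\alpha}\}$, and it gives $D_{t+1}\le C_\alpha\Delta^2$. The theorem follows from (14). ∎

## V. Conclusion

The BP threshold of an i.i.d. matrix depends on the tails of its entries. For each fixed $\alpha\in(0,2)$, we found its low noise value as $p\to0$, together with the error at which BP stalls below it. Heavier tails narrow the region where BP is suboptimal, but for small $p$ they do not remove it.

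Our noise sensitivity constants are large, and we claim no gain over Gaussian matrices at moderate noise levels. The curve $R_{bp}(\gamma)$ at finite $\gamma$ and the exact threshold at fixed $p$ remain open. The converse takes $N\to\infty$ before the number of iterations grows, and it does not exclude better nonlocal algorithms.
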